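# RANDOM WALKS WITH STEPS FROM AN ARBITRARY SYMMETRIC CONVEX BODY AND A DIMENSION-FREE CONDUCTANCE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis walk for a log-concave density on $\mathbb R^n$ whose steps are uniform in a centrally symmetric convex body, or have any even log-concave density. If the local conductance is at least $t$, then the covariance matrices of the step and of the target determine the conductance and the spectral gap, up to factors polynomial in $1/t$ and independent of $n$. They also determine the $s$-conductance, up to absolute constants, if $s\le1/4$ and the average rejection probability is at most $s/2$. For steps from a cube, this improves the mixing bound given by the one-step overlap argument by a factor of order $n$.

If the local conductance is bounded below and the logarithm of the target is Lipschitz on the scale of the step, we prove more: walks with the same step covariance have comparable flows across every cut, and comparable Dirichlet forms.

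## 0. Introduction.

### a. Survey of results.

Lovász and Simonovits (1993) [LS] studied the random walk whose steps are uniform in a centrally symmetric convex body $G$, filtered by a log-concave function. Their lower bound on its conductance has order $t^2\theta$. Here $t$ is the local conductance, and $\theta$ measures how far $G$ can be translated before it loses half of its overlap with itself. They noted that a cube might be the most convenient step to program, but chose the ball because it gave the best guarantee on $\theta$. We ask whether the ball is really the better step, or only the easier one to analyze.

The argument of [LS] has become standard. One shows that the steps from nearby points overlap, deduces that the two sides of a sparse cut are essentially far apart, and applies an isoperimetric inequality. It was developed for ball steps by Kannan, Lovász and Simonovits (1997), Lovász and Vempala (2007), and Mathé and Novak (2007). For Gaussian steps, see Andrieu, Lee, Power and Wang (2024) [ALPW] and Liu and Tong (2026). The isoperimetric part is now optimal up to a constant, by the proof of the Kannan–Lovász–Simonovits conjecture; see Bizeul, Klartag and Lehec (2026) [BKL].

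The overlap part, however, is sensitive to the shape of the step. Let the target be isotropic, and let $G=[-\sigma,\sigma]^n$. The fraction of $G$ covered by $G+v$ is at most $\exp(-\sum|v_i|/2\sigma)$. So steps from opposite sides of the slab $|\sum x_i|\le k\sigma$ overlap by at most $e^{-k}$, while this slab has measure at most $2k\sigma/\sqrt n$. No isoperimetric inequality can compensate for this. For an isotropic target, step covariance of order $\sigma^2I$ with $\sigma\le1$, and constant local conductance, the resulting bounds are as follows.

| Method | Step | Lower bound on conductance |
|---|---|---|
| overlap and [BKL] | ball, Gaussian | order $\sigma$ |
| overlap and any isoperimetric inequality | cube | order $\sigma/\sqrt n$ at best |
| this paper | any even log-concave density | order $\sigma$, which is sharp |

Non-Gaussian steps have been studied asymptotically for product and elliptically symmetric targets (Sherlock and Roberts 2009, Neal and Roberts 2011). We know of no earlier conductance bound for general step bodies that avoids the loss above.

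Our proof replaces overlap by a Fourier estimate from the work of Bourgain (1986) on maximal functions: averaging over a convex body gains one derivative in $L^2$, with a dimension-free constant. The analogous $L^1$ estimate is essentially the overlap property, and it fails for the cube. But we only need to integrate the gradient over a set whose measure is controlled by the flow across the cut. This leads to an inequality with the unknown quantity on the left and its square root on the right. To deal with corners, we repeatedly delete points of small local conductance, as one does to find the core of a graph. This process preserves convexity.

Section 1 contains the smoothing estimates, and Section 2 the conductance bound. Section 3 treats densities with Lipschitz logarithm. Section 4 gives applications to sampling.

### b. The model and the main theorems.

Throughout, $F$ is a log-concave probability density on $\mathbb R^n$, $Q$ is the corresponding measure, and $X$ has distribution $Q$. The step $U$ has an even log-concave density $\nu$. From $x$, the walk proposes $y=x+U$ and moves there with probability $\alpha(x,y)=\min\{1,F(y)/F(x)\}$. The lazy version used in [LS] halves all probabilities of moving.

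The *local conductance* and the *rejection rate* are
$$\ell(x)=\mathbf E\,\alpha(x,x+U),\qquad \eta=1-\int\ell\,dQ .$$
The *Dirichlet form* is
$$\mathcal E(f)=\frac12\iint (f(x)-f(y))^2\min\{F(x),F(y)\}\,\nu(y-x)\,dx\,dy ,$$
and the *ergodic flow* of a measurable set $A$ is $\Phi(A)=\mathcal E(1_A)$. The *$s$-conductance* and the *spectral gap* are
$$\Phi_s=\inf_{s<Q(A)\le1/2}\frac{\Phi(A)}{Q(A)-s},\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f(X)} .$$
Thus $\Phi_0$ is the conductance. We compare the two covariance matrices through
$$\omega=\min_{\xi\ne0}\left(\frac{\operatorname{Var}\langle U,\xi\rangle}{\operatorname{Var}\langle X,\xi\rangle}\right)^{1/2},\qquad \bar\omega=\min\{1,\omega\}.$$
The letters $c,C$ denote positive absolute constants, and always $0<t\le1$.

**0.1. Theorem.** (a) *Let $0<Q(A)<1$, and suppose that the $Q$-average of $\ell$ is at least $t$ both over $A$ and over $A^c$. Then*
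$$\Phi(A)\ge c\,t^8\,\bar\omega\,\min\{Q(A),Q(A^c)\}.$$

(b) *There is a halfspace $A$ with $Q(A)=1/2$ and $\Phi(A)\le\omega/2$.*

**0.2. Corollary.** (a) *If $\ell\ge t$ wherever $F>0$, then*
$$ct^8\bar\omega\le\Phi_0\le\bar\omega,\qquad ct^{16}\bar\omega^2\le\gamma\le2\bar\omega^2 .$$

(b) *If $2Q(\{\ell<t\})\le s\le1/4$, then $ct^8\bar\omega\le\Phi_s\le2\bar\omega$.*

(c) *If $2\eta\le s\le1/4$, then $c\bar\omega\le\Phi_s\le2\bar\omega$.*

Lemma 4.1 will show that, for a given target, the covariance of the step also determines $\eta$ up to an absolute factor. So neither the hypothesis nor the conclusion of (c) favors any shape.

All these quantities are unchanged when the same invertible linear map is applied to $X$ and $U$. **Unless stated otherwise, we assume that $U$ has identity covariance.** For $p=1,2$, put
$$\mathcal D_p(f)=\inf_g\int\big(|f-g|^p+|\nabla g|^p\big)\,dQ ,$$
where $g$ ranges over bounded Lipschitz functions. These functionals do not involve the shape of the step.

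**0.3. Theorem.** *Suppose that $U$ has identity covariance, $\log F$ is $\Lambda$-Lipschitz on $\mathbb R^n$ for some $\Lambda\ge1$, and $\ell\ge t$ everywhere. Then for every measurable $A$ and every $f\in L^2(Q)$,*
$$\frac{ct^3}{\Lambda^2}\,\mathcal D_1(1_A)\le\Phi(A)\le\mathcal D_1(1_A),\qquad \frac{ct^{10}}{\Lambda^2}\,\mathcal D_2(f)\le\mathcal E(f)\le4\mathcal D_2(f).$$

We have not optimized the powers of $t$, which are larger than in [LS]. Our gain is in the dependence on the dimension.

### Notation and preliminaries.

We write $|S|$ for the volume of a set $S$, and $Z$ for a standard Gaussian vector. The *depth* of $x$ in a convex set $W$ is $d_W(x)=\operatorname{dist}(x,\mathbb R^n\setminus W)$. It is concave on $W$. We put $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$.

A log-concave density has bounded variation, so its convolution with a bounded function is Lipschitz. We also need the following known facts.

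**0.4. Lemma.** (a) (Prékopa 1973.) *Marginals of log-concave functions are log-concave.*

(b) (See Lovász and Vempala 2007.) *A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.*

(c) (Bakry and Ledoux 1996.) *Let the density of a probability measure $\mu$ be a log-concave function times $e^{-|x-y|^2/2r^2}$. If $g$ is bounded, and locally Lipschitz in the interior of the support, then*
$$\int\Big|g-\int g\,d\mu\Big|\,d\mu\le2r\int|\nabla g|\,d\mu .$$

(d) ([BKL], Theorem 1.1.) *Let $\mu$ be a log-concave probability measure with covariance at most $R^2I$. Then $\operatorname{Var}_\mu g\le CR^2\int|\nabla g|^2d\mu$ for every Lipschitz $g$. Moreover, if $\mathbb R^n=S_1\cup S_2\cup S_3$ is a measurable partition with $\operatorname{dist}(S_1,S_2)\ge r$, then*
$$\mu(S_3)\ge\frac{cr}R\min\{\mu(S_1),\mu(S_2)\}.$$

The second assertion of (d) follows from the first by the equivalence of the Poincaré and Cheeger inequalities for log-concave measures (Ledoux 2004).

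## 1. Smoothing by convolution.

In Sections 1 and 2, norms and inner products of functions refer to $L^2$ of Lebesgue measure.

### a. Two Fourier estimates.

Put $N_\lambda g(x)=\mathbf E\,g(x+\lambda U)$ and $N=N_1$. The following estimates are essentially those of Bourgain (1986).

**1.1. Lemma.** *For $\lambda\ge1$ and $g\in L^2$,*
$$\|\nabla N_\lambda g\|\le2\|g\|,\qquad \|N_\lambda g-Ng\|\le2(\lambda-1)\|g\|.$$

**Proof.** For a unit vector $\xi$, the variable $\langle U,\xi\rangle$ is symmetric and unimodal. So it is distributed as $RY$, where $Y$ is uniform in $[-1,1]$ and $R>0$ is independent of $Y$. Its density at $0$ is $\mathbf E(1/2R)$, which is at most $1$ by Lemma 0.4(b). Its characteristic function is
$$m(a)=\mathbf E\,\frac{\sin aR}{aR}.$$
Hence $|a\,m(a)|\le2$ and $|a\,m'(a)|\le2$. The second inequality gives $|m(\lambda a)-m(a)|\le2\log\lambda$. Both assertions now follow from Plancherel's theorem. ∎

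### b. Boundary layers.

**1.2. Lemma.** *Let $W$ be bounded and convex, let $S\subseteq W$ be measurable, and let $\rho>0$. Put $S_0=\{x\in S:d_W(x)\le\rho\}$. Then for $\lambda\ge1$,*
$$\langle1_{S_0},N_\lambda1_S\rangle\le\sqrt{12\rho}\,|S|.$$

**Proof.** Let $g=N_\lambda1_S$. For a fixed $v\neq0$, the set $\{x\in W:x+v\notin W\}$ meets each line parallel to $v$ in an interval of length at most $|v|$. On almost every such line we have $\sup g^2\le\int|gg'|$. Therefore
$$\int_{x\in W,\ x+v\notin W}g^2\le\int_{\mathbb R^n}|g|\,|\langle\nabla g,v\rangle| .$$
Take $v=\rho Z$ and average. Each $x\in S_0$ is within distance $\rho$ of a supporting hyperplane of $W$, so
$$\operatorname{Prob}(x+\rho Z\notin W)\ge\operatorname{Prob}(Z_1>1)>0.15 .$$
Since $\mathbf E|Z_1|<0.8$, Lemma 1.1 gives
$$\int_{S_0}g^2\le6\rho\,\|g\|\,\|\nabla g\|\le12\rho|S| .$$
The lemma follows by Cauchy–Schwarz. ∎

### c. Approximation by Lipschitz functions.

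The next lemma is a version of the semigroup estimate in Ledoux (2004). In place of the semigroup we use the Gaussian resampling step of Lee, Shen and Tian (2021).

**1.3. Lemma.** *Let $w$ be log-concave with $0<\int w<\infty$. Let $\varphi$ take values in $[-1,1]$ and be locally Lipschitz in the interior of the support of $w$. For every $r>0$ there is a $(1/r)$-Lipschitz function $\psi:\mathbb R^n\to[-1,1]$ such that*
$$\int|\varphi-\psi|\,w\le2r\int|\nabla\varphi|\,w .$$

**Proof.** Let $V$ have density proportional to $w$, and put $Y=V+rZ$ with $Z$ independent of $V$. Define
$$g(y)=\mathbf E(\varphi(V)\mid Y=y),\qquad \psi(x)=\mathbf E\,g(x+rZ).$$
For a unit vector $\xi$ we have $\partial_\xi\psi(x)=r^{-1}\mathbf E\big(g(x+rZ)\langle Z,\xi\rangle\big)$, which gives the Lipschitz bound. By Jensen's inequality, and by Lemma 0.4(c) applied conditionally on $Y$,
$$\mathbf E|\varphi(V)-\psi(V)|\le\mathbf E|\varphi(V)-g(Y)|\le2r\,\mathbf E|\nabla\varphi(V)| .\qquad∎$$

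## 2. Conductance.

In this section we fix
$$\delta=t/16,\qquad \lambda=1+\delta,\qquad r=\delta^2/2=t^2/512 .$$

### a. The core of a log-concave function.

For $z\in\mathbb R$, let $K_z=\{x:F(x)\ge e^{-z}\}$. These sets are bounded, and
$$\min\{F(x),F(y)\}=\int_{\mathbb R} e^{-z}1_{K_z}(x)1_{K_z}(y)\,dz.\tag{2.1}$$
Call a family of sets $(L_z)$ *convex* if $\{(x,z):x\in L_z\}$ is convex. The family $(K_z)$ has this property. Starting with $K^0_z=K_z$, define
$$K_z^{j+1}=\{x\in K_z^j:\ \operatorname{Prob}(x+\lambda U\in K^j_z)\ge\delta\},\qquad W_z=\bigcap_jK^j_z .$$
If $(K^j_z)$ is convex, then the probability above is log-concave in $(x,z)$ by Lemma 0.4(a). So all these families are convex. By continuity of measure,
$$\operatorname{Prob}(x+\lambda U\in W_z)\ge\delta\qquad\text{for every }x\in W_z.\tag{2.2}$$
The slightly longer step $\lambda U$ will ensure that the actual step often lands away from the boundary.

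The family $D_z=\{x:d_{W_z}(x)>2r\}$ is also convex. Hence
$$F'(x)=\int e^{-z}1_{D_z}(x)\,dz$$
is log-concave, and $F'\le F$. We call $F'$ the *core* of $F$, and write $Q'$ for the measure with density $F'$. We do not normalize $Q'$.

**2.1. Lemma.** *For every measurable $A$,*
$$Q'(A)\ge\int_A\ell\,dQ-\frac t2Q(A)-\Phi(A).$$

**Proof.** Fix $z$ and let $S=A\cap K_z$. View $\langle1_S,N_\lambda1_S\rangle$ as the total weight of the pairs $(x,y)\in S\times S$. The weight is symmetric in $x$ and $y$.

If $x$ and $y$ do not both belong to $W_z$, then, after possibly exchanging them, we have $x\in K_z^j\setminus K_z^{j+1}$ and $y\in K^j_z$ for some $j$. For a given $x$, these points $y$ have weight less than $\delta$. So such pairs contribute at most $2\delta|S|$.

For the remaining pairs, apply Lemma 1.2 to $S\cap W_z$ with $\rho=2r$. They contribute at most $|S\cap D_z|+\sqrt{24r}\,|S|$, and $\sqrt{24r}\le4\delta$. Replacing $N_\lambda$ by $N$ costs at most $2\delta|S|$, by Lemma 1.1. Altogether,
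$$\langle1_S,N1_S\rangle\le|A\cap D_z|+8\delta|A\cap K_z|.$$
Multiply by $e^{-z}$ and integrate. By (2.1), the left side becomes $\int_A\ell\,dQ-\Phi(A)$. ∎

### b. Cuts on a single level.

The following lemma takes the place of the overlap estimate.

**2.2. Lemma.** *Let $W$ be a nonempty bounded convex set such that $\operatorname{Prob}(x+\lambda U\in W)\ge\delta$ for all $x\in W$. Put $\chi=\min\{1,d_W/r\}$. For a measurable $f:\mathbb R^n\to\{-1,1\}$, let*
$$\kappa(x)=\int_{y\in W,\ f(y)\ne f(x)}\nu(y-x)\,dy,\qquad E=\int_W\kappa(x)\,dx .$$
*Then there is a $(1/r)$-Lipschitz function $\psi:\mathbb R^n\to[-1,1]$ such that*
$$\int\chi^2|f-\psi|\le72E/r^2 .$$

**Proof.** The hypothesis implies that $W$ has interior points. The function $\chi$ is $(1/r)$-Lipschitz, concave on $W$, and zero outside $W$. If $x$ and $x+\lambda U$ belong to $W$, then concavity gives $\chi(x+U)\ge\frac\delta{1+\delta}\chi(x)$. Hence
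$$N\chi\ge r\chi.\tag{2.3}$$

Let $u=N(\chi f)$. By (2.3), we have $fu\ge r\chi-2\kappa$ on $W$. Define
$$B=\{x\in\operatorname{int}W:\ \kappa(x)>r\chi(x)/4\},\qquad \beta=\int_B\chi .$$
Then
$$\int_B\chi^2\le\beta\le4E/r.\tag{2.4}$$
On the interior of $W$, consider the locally Lipschitz function
$$\varphi=\operatorname{clip}\left(\frac{2u}{r\chi}\right).$$
Outside $B$ we have $fu\ge r\chi/2$, and so $\varphi=f$. The gradient of $\varphi$ vanishes almost everywhere on the set where $|\varphi|=1$. Almost everywhere else,
$$\nabla\varphi=\frac{2\nabla u}{r\chi}-\varphi\,\frac{\nabla\chi}\chi .$$
Consequently
$$r\int\chi^2|\nabla\varphi|\le2\int_B\chi|\nabla u|+\beta .$$
Let $\psi$ be given by Lemma 1.3 with $w=\chi^2$, and put $\Delta=\int\chi^2|f-\psi|$, which is finite. Since $\int\chi^2|f-\varphi|\le2\beta$, we obtain
$$\Delta\le4\int_B\chi|\nabla u|+4\beta.\tag{2.5}$$

Now we use $\psi$ to estimate $\nabla u$. Write
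$$u=N(\chi\psi)+N(\chi(f-\psi)).$$
The first term is $(2/r)$-Lipschitz, because $\chi\psi$ is. For the second term, Lemma 1.1 gives
$$\|\nabla N(\chi(f-\psi))\|^2\le4\int\chi^2(f-\psi)^2\le8\Delta .$$
By Cauchy–Schwarz and (2.4),
$$\int_B\chi|\nabla u|\le2\beta/r+\sqrt{8\beta\Delta}.$$
Substituting in (2.5), we get
$$\Delta\le\frac{8\beta}r+\sqrt{128\beta\Delta}+4\beta\le\frac\Delta2+\frac{8\beta}r+68\beta .$$
As $1/r\ge512$, it follows that $\Delta\le18\beta/r\le72E/r^2$. ∎

### c. Separating the two sides of a cut.

**2.3. Lemma.** [Separation Lemma.] *For every measurable $A$ there is a measurable partition $\mathbb R^n=S_1\cup S_2\cup S_3$ such that $S_1\subseteq A$, $S_2\subseteq A^c$,*
$$\operatorname{dist}(S_1,S_2)\ge r,\qquad\text{and}\qquad Q'(S_3)\le576\,\Phi(A)/r^2 .$$

**Proof.** Let $f=2\cdot1_A-1$. By (2.2), we may apply Lemma 2.2 to each nonempty $W_z$, obtaining $\chi_z$, $\psi_z$ and $E_z$. For empty $W_z$, let all three be zero. The functions are given by explicit formulas, and so are jointly measurable in $(x,z)$. By (2.1), we have $\int e^{-z}E_z\,dz\le2\Phi(A)$.

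Call a level $z$ *wrong for $x$* if $\chi_z(x)=1$ and $|f(x)-\psi_z(x)|\ge1/2$. Let $b(x)$ be the measure of the set of these levels with respect to $e^{-z}dz$. Then
$$\int b(x)\,dx\le288\,\Phi(A)/r^2 .$$
Put $S_3=\{x:F'(x)\le2b(x)\}$, $S_1=A\setminus S_3$ and $S_2=A^c\setminus S_3$. The bound on $Q'(S_3)$ follows.

Suppose that $x_1\in S_1$, $x_2\in S_2$ and $|x_1-x_2|\le r$. By symmetry we may assume that $F'(x_1)\ge F'(x_2)$. The levels $z$ with $x_1\in D_z$ have measure
$$F'(x_1)>b(x_1)+b(x_2),$$
so one of them is wrong for neither point. At this level $x_1$ has depth greater than $2r$, and $x_2$ has depth greater than $r$. Thus $\chi_z(x_1)=\chi_z(x_2)=1$, and therefore $\psi_z(x_1)>1/2$ and $\psi_z(x_2)<-1/2$. This contradicts the Lipschitz bound on $\psi_z$. ∎

**Proof of Theorem 0.1.** (a) Let $q=\min\{Q(A),Q(A^c)\}$. We may assume that $\Phi(A)\le tq/4$. Lemma 2.1, applied to $A$, $A^c$ and $\mathbb R^n$, gives
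$$Q'(A)\ge tq/4,\qquad Q'(A^c)\ge tq/4,\qquad Q'(\mathbb R^n)\ge t/2 .$$
The probability measure $\mu=Q'/Q'(\mathbb R^n)$ is log-concave, and $\mu\le(2/t)Q$. Since $Q$ has covariance at most $\omega^{-2}I$, the covariance of $\mu$ is at most $2t^{-1}\omega^{-2}I$.

Take the partition from Lemma 2.3. Either $Q'(S_3)\ge tq/8$, or both $Q'(S_1)$ and $Q'(S_2)$ are at least $tq/8$. In the second case, Lemma 0.4(d) gives $Q'(S_3)\ge cr\omega t^{3/2}q$. So in both cases
$$\Phi(A)\ge\frac{r^2}{576}Q'(S_3)\ge c\,r^3t^{3/2}\,\bar\omega q .$$
Since $r=t^2/512$, this proves (a).

(b) Let $\xi$ attain the minimum in the definition of $\omega$, let $a$ be the median of $\langle X,\xi\rangle$, and put $A=\{x:\langle x,\xi\rangle\le a\}$. Taking $X$ and $U$ independent, we get from Lemma 0.4(b) that
$$\Phi(A)\le\operatorname{Prob}\big(\langle X,\xi\rangle\le a<\langle X+U,\xi\rangle\big)\le\frac{\mathbf E\max\{\langle U,\xi\rangle,0\}}{(\operatorname{Var}\langle X,\xi\rangle)^{1/2}}\le\frac\omega2 .\qquad∎$$

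**Proof of Corollary 0.2.** The upper bounds on the conductances follow from Theorem 0.1(b) and $\Phi(A)\le Q(A)$. The lower bound on $\Phi_0$ is immediate from Theorem 0.1(a).

A set of measure greater than $s$ has average local conductance at least $t/2$ in case (b), and at least $1/2$ in case (c). This gives the lower bounds on $\Phi_s$.

Finally, $\gamma\ge\Phi_0^2/2$ by Cheeger's inequality ([LS], Lemma 1.6). Always $\gamma\le2$, and the test function $\langle x,\xi\rangle$ gives $\gamma\le\omega^2/2$. ∎

**Remark.** The theorem of [BKL] enters the proof of Theorem 0.1(a) only in the last step. If the support of $F$ has diameter $d$, one may use Theorem 2.6 of [LS] instead, obtaining $\Phi(A)\ge ct^7\min\{1,1/d\}\,q$. In our normalization, $1/d$ is the order of $\theta$ for ball steps. So, apart from the power of $t$, the original bound for the ball holds for every $G$.

## 3. Densities with Lipschitz logarithm.

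We now assume the hypotheses of Theorem 0.3. In this section, norms and inner products of functions refer to $L^2(Q)$. The passage from diffusions to Metropolis chains through a smoothing operator also appears in the preprint [T]. Here the smoothing is done by the walk itself.

### a. The operator of accepted moves.

Put
$$Th(x)=\mathbf E\big(\alpha(x,x+U)\,h(x+U)\big),\qquad \mathcal Lh=\ell h-Th .$$
Then $T$ is a self-adjoint contraction, $T1=\ell$, and $\mathcal E(h)=\langle h,\mathcal Lh\rangle$. By Cauchy–Schwarz, $\|\mathcal Lh\|^2\le2\mathcal E(h)$. These operators act on vector fields coordinatewise.

**3.1. Lemma.** (a) *If $h$ is bounded, then $Th$ is Lipschitz and $\|\nabla Th\|\le3\Lambda\|h\|$.*

(b) *If $g$ is bounded and Lipschitz, then*
$$|\nabla Tg|\le\sup|\nabla g|+2\Lambda\sup|g|,\qquad \|\nabla\mathcal Lg-\mathcal L\nabla g\|\le3\Lambda\sqrt{\mathcal E(g)} .$$

**Proof.** (a) We have $|\nabla_x\alpha(x,y)|\le\Lambda\alpha(x,y)$. Since $\nu$ has bounded variation, it follows that $Th$ is Lipschitz.

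To estimate the gradient, first convolve $\nu$ with a narrow Gaussian. The gradient bound of Lemma 1.1 remains valid, and $T$ remains a contraction. By (2.1),
$$\nabla Th(x)=\int\nabla_x\alpha(x,y)\,h(y)\nu(y-x)\,dy+\frac1{F(x)}\int e^{-z}1_{K_z}(x)\,\nabla N(1_{K_z}h)(x)\,dz .$$
The first term is bounded by $\Lambda T|h|$, so its norm is at most $\Lambda\|h\|$. By Cauchy–Schwarz in $z$, the squared norm of the second term is at most
$$\int e^{-z}\int|\nabla N(1_{K_z}h)|^2dx\,dz\le4\int e^{-z}\int_{K_z}h^2\,dx\,dz=4\|h\|^2 .$$
As the Gaussian shrinks, the functions $Th$ converge uniformly. The bound passes to the limit by weak lower semicontinuity.

(b) For fixed $u$, the gradient of $x\mapsto\alpha(x,x+u)$ has length at most $2\Lambda\alpha(x,x+u)$. Differentiating under the expectation gives the first bound. It also gives
$$|\nabla\mathcal Lg-\mathcal L\nabla g|(x)\le2\Lambda\,\mathbf E\big(\alpha(x,x+U)\,|g(x)-g(x+U)|\big).$$
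The right side has squared norm at most $8\Lambda^2\mathcal E(g)$. ∎

### b. Comparison of flows and of Dirichlet forms.

**Proof of Theorem 0.3.** We begin with the upper bounds. For $0\le\tau\le1$, log-concavity gives $\min\{F(x),F(x+u)\}\le F(x+\tau u)$. Also $\mathbf E|\langle v,U\rangle|^p\le|v|^p$ for $p=1,2$. Integrating $\nabla g$ along the step, we obtain
$$\iint|g(x)-g(y)|^p\min\{F(x),F(y)\}\,\nu(y-x)\,dx\,dy\le\int|\nabla g|^p\,dQ .$$
For any $h$ in place of $g$, the left side is at most $2^p\int|h|^pdQ$. Writing $f=g+(f-g)$ gives both upper bounds.

*The lower bound for cuts.* We repeat the argument of Lemma 2.2, now without a boundary. Let $f=2\cdot1_A-1$, and let $\kappa(x)$ be the probability of crossing the cut in one move from $x$. Put $B=\{\kappa>t/4\}$ and $\beta=Q(B)$, so that $\beta\le8\Phi(A)/t$.

Since $fTf=\ell-2\kappa$, the Lipschitz function $\varphi=\operatorname{clip}(2Tf/t)$ equals $f$ outside $B$. Let $J=\int|\nabla\varphi|\,dQ$. Lemma 1.3 gives a $1$-Lipschitz function $\psi$ with $|\psi|\le1$ and $\|f-\psi\|^2\le4(J+\beta)$. Applying Lemma 3.1 to $f-\psi$ and to $\psi$, we get
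$$J\le\frac2t\int_B|\nabla Tf|\,dQ\le\frac{6\Lambda}t\Big(2\sqrt{\beta(J+\beta)}+\beta\Big).$$
Hence $J+\beta\le C\Lambda^2\beta/t^2$. The choice $g=(1+\varphi)/2$ now gives
$$\mathcal D_1(1_A)\le\beta+J/2\le C\Lambda^2t^{-3}\Phi(A).$$

*The lower bound for functions.* Both $\mathcal E$ and $\mathcal D_2$ are continuous on $L^2(Q)$, so we may assume that $f$ is bounded. Let $P=\ell^{-1}T$, $g=Pf$ and $w=\nabla g$. The function $g$ is bounded and Lipschitz, and
$$\|f-g\|=\|\ell^{-1}\mathcal Lf\|\le\sqrt{2\mathcal E(f)}\,/t.\tag{3.1}$$
In $L^2(\ell\,dQ)$, the operator $P$ is a self-adjoint contraction and $\mathcal E$ is the quadratic form of $I-P$. Hence $\mathcal E(g)\le\mathcal E(f)$. Moreover, $\mathcal Lg=T(f-g)$. So Lemma 3.1 gives
$$\|\mathcal Lw\|\le3\Lambda\|f-g\|+3\Lambda\sqrt{\mathcal E(g)}\le\frac{8\Lambda}t\sqrt{\mathcal E(f)}.\tag{3.2}$$

Fix a point $x$ where $g$ is differentiable, and let $Y$ have density $\alpha(x,y)\nu(y-x)/\ell(x)$. This density is log-concave, and is at most $\nu(y-x)/t$. Thus the covariance of $Y$ is at most $I/t$. Its marginal in any unit direction has density at most $1/t$, and hence variance at least $t^2/12$. Applying Lemma 0.4(d) to the function $y\mapsto g(y)-\langle w(x),y\rangle$, we find that
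$$\frac{t^2}{12}|w(x)|^2\le\operatorname{Var}\langle w(x),Y\rangle\le2\,\mathbf E(g(Y)-g(x))^2+\frac Ct\,\mathbf E|w(Y)-w(x)|^2 .$$
Integrate with respect to $\ell\,dQ$ and use (3.2):
$$\frac{t^3}{12}\|w\|^2\le4\mathcal E(g)+\frac Ct\langle w,\mathcal Lw\rangle\le4\mathcal E(f)+\frac{C\Lambda}{t^2}\|w\|\sqrt{\mathcal E(f)} .$$
Therefore $\|w\|^2\le C\Lambda^2t^{-10}\mathcal E(f)$. Together with (3.1), this gives the required bound on $\mathcal D_2(f)$. ∎

**3.2. Corollary.** *Suppose that two step densities satisfy the hypotheses of Theorem 0.3 with the same $F$, $t$ and $\Lambda$. Then for every $f\in L^2(Q)$, the asymptotic variances of the averages of $f$ along the two stationary lazy walks are within a factor $C\Lambda^2t^{-10}$ of each other.*

**Proof.** Let $f$ have mean zero. The lazy walk has operator $I-\mathcal L/2$, so the asymptotic variance is $4\langle f,\mathcal L^{-1}f\rangle-\|f\|^2$. Since $\mathcal L\le2I$, this lies between $2$ and $4$ times
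$$\langle f,\mathcal L^{-1}f\rangle=\sup_h\big(2\langle f,h\rangle-\mathcal E(h)\big).$$
Theorem 0.3 compares these suprema for the two walks. ∎

## 4. Applications to sampling.

### a. The rejection rate.

Let $\Gamma=\int|\nabla F|$ be the total variation of $F$, in coordinates where $U$ has identity covariance. For the uniform distribution on a convex body, this is the ratio of surface area to volume.

**4.1. Lemma.** $\ c\min\{1,\Gamma\}\le\eta\le\Gamma/2$.

**Proof.** Put
$$h(u)=\int\min\{F(x),F(x+u)\}\,dx,\qquad p(u)=\frac12\int|\partial_uF| .$$
Then $\eta=\mathbf E(1-h(U))$, and
$$1-h(u)=\frac12\int|F(x+u)-F(x)|\,dx\le p(u).$$
The function $h$ is log-concave, $h(0)=1$, and its one-sided derivative at $0$ in direction $u$ is $-p(u)$. Hence also $h(u)\le e^{-p(u)}$.

By Minkowski's inequality, $\mathbf E\,p(U)^2\le\Gamma^2/4$. This proves the upper bound. Lemma 0.4(b) gives $\mathbf E|\langle U,\xi\rangle|\ge1/4$ for unit vectors $\xi$, so $\mathbf E\,p(U)\ge\Gamma/8$. By the Paley–Zygmund inequality, $p(U)\ge\Gamma/16$ with probability at least $1/64$. This proves the lower bound. ∎

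In particular, let $s\le1/4$, and suppose that the ball walk has rejection rate at most $cs$, for a sufficiently small $c$. Then every even log-concave step with the same covariance gives the same $s$-conductance, up to an absolute factor.

### b. Three classes of targets.

In the following statements the covariance of $U$ is no longer normalized.

**4.2. Theorem.** *Let $Q$ be uniform on a convex body that contains a unit ball, and let its covariance be at most $R^2I$, where $R\ge1$. Let $0<\varepsilon\le1/2$, and suppose that the initial distribution is at most $MQ$. Use any even log-concave step with covariance $\sigma^2I$, where $\sigma=\varepsilon/(2Mn)$. Then the lazy walk is within total variation distance $\varepsilon$ of $Q$ after*
$$O\big(n^2R^2M^2\varepsilon^{-2}\log(M/\varepsilon)\big)$$
*steps.*

**Proof.** The surface area of the body is at most $n$ times its volume, so Lemma 4.1 gives $2\eta\le\sigma n$. Take $s=\sigma n=\varepsilon/(2M)$. Since $\omega\ge\sigma/R$, Corollary 0.2(c) gives $\Phi_s\ge c\sigma/R$. By Corollary 1.5(b) of [LS], the distance after $k$ lazy steps is at most
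$$Ms+M(1-\Phi_s^2/8)^k .\qquad∎$$

An isotropic body contains a unit ball (Kannan, Lovász and Simonovits 1995). So for fixed $M$ and $\varepsilon$, it can be sampled in $O(n^2)$ steps from a suitably scaled cube or cross-polytope, just as with steps from a ball.

The algorithms of [LS] use the exponential of the gauge of the body. For symmetric bodies, this density has a natural walk that requires no choice of Euclidean structure.

**4.3. Theorem.** *Let $K=-K$ be a convex body, let $F$ be proportional to $e^{-\|x\|_K}$, and let $U$ be uniform in $K$. Then*
$$c/n\le\Phi_0\le1/n,\qquad c/n^2\le\gamma\le2/n^2 .$$

**Proof.** The triangle inequality gives $\ell\ge1/e$. Since
$$e^{-\|x\|_K}=\int_0^\infty e^{-z}1_{zK}(x)\,dz,$$
the covariance of $X$ is $(n+1)(n+2)$ times that of $U$. Thus $\omega^{-2}=(n+1)(n+2)$, and Corollary 0.2(a) applies. ∎

Theorem 0.3 also applies to this density, with absolute constants, for every even log-concave step with $\operatorname{Prob}(U\in K)\ge2/3$. This is the analogue of condition (A1) of [LS]. Indeed, we then have $\ell\ge2/(3e)$. In normalized coordinates, every slab containing $K$ has width at least $2/3$ by Lemma 0.4(b), so we may take $\Lambda=3$.

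Our last result extends the optimal-order spectral gap bound of [ALPW] from Gaussian steps to all even log-concave steps.

**4.4. Theorem.** *Let $F=e^{-V}$, where $V$ is twice continuously differentiable and $aI\le\nabla^2V\le bI$ with $a>0$. For any even log-concave step with covariance $I/(bn)$, we have $\gamma\ge ca/(bn)$.*

**Proof.** We have
$$V(x+u)\le V(x)+\langle\nabla V(x),u\rangle+b|u|^2/2,$$
and the linear term is nonpositive for at least one of $u$ and $-u$. Hence, by Jensen's inequality,
$$\ell(x)\ge\tfrac12\,\mathbf E\,e^{-b|U|^2/2}\ge\tfrac12e^{-1/2}.$$
By the inequality of Brascamp and Lieb (1976), the covariance of $X$ is at most $I/a$. So $\omega^2\ge a/(bn)$, and Corollary 0.2(a) applies. ∎

## References

[ALPW] C. Andrieu, A. Lee, S. Power and A. Q. Wang (2024): Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles, *Ann. Appl. Probab.* **34**; arXiv:2211.08959.

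D. Bakry and M. Ledoux (1996): Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, *Invent. Math.* **123**, 259–281.

[BKL] P. Bizeul, B. Klartag and J. Lehec (2026): Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

J. Bourgain (1986): On high dimensional maximal functions associated to convex bodies, *Amer. J. Math.* **108**, 1467–1476.

H. J. Brascamp and E. H. Lieb (1976): On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22**, 366–389.

R. Kannan, L. Lovász and M. Simonovits (1995): Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13**, 541–559.

R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures and Alg.* **11**, 1–50.

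M. Ledoux (2004): Spectral gap, logarithmic Sobolev constant, and geometric bounds, *Surveys in Differential Geometry* **9**, 219–240.

Y. T. Lee, R. Shen and K. Tian (2021): Structured logconcave sampling with a restricted Gaussian oracle, *Proc. 34th Conference on Learning Theory*.

S. Liu and X. T. Tong (2026): Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry, arXiv:2601.21763.

[LS] L. Lovász and M. Simonovits (1993): Random walks in a convex body and an improved volume algorithm, *Random Structures and Alg.* **4**, 359–412.

L. Lovász and S. Vempala (2007): The geometry of logconcave functions and sampling algorithms, *Random Structures and Alg.* **30**, 307–358.

P. Mathé and E. Novak (2007): Simple Monte Carlo and the Metropolis algorithm, *J. Complexity* **23**, 673–696.

P. Neal and G. Roberts (2011): Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals, *Methodol. Comput. Appl. Probab.* **13**, 583–601.

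A. Prékopa (1973): On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**, 335–343.

C. Sherlock and G. Roberts (2009): Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets, *Bernoulli* **15**, 774–798.

[T] A direct approach to transferring Poincaré inequalities from diffusions to Markov chains, preprint, arXiv:2612.42881.
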